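# Noise-Uniform System Identification for High-Dimensional Stochastic Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noise in a large stochastic system is usually state-dependent and very uneven across directions. Trajectories then fill only a thin region, and guarantees for recovering the drift deteriorate with the condition number of the noise. We prove that the noise-aware likelihood loss avoids this deterioration whenever the unknown part of the drift is a gradient. For every Lipschitz, positive definite diffusion coefficient, the loss controls the Jacobian of the drift error, with explicit constants and no ellipticity constant. This gives finite-sample bounds for nonlinear systems without any mixing, coercivity or excitation assumption. A median version of the estimator has error independent of the conditioning of the noise. The plain minimizer pays only a logarithm, even on one trajectory. For linear features, the rate is minimax in the sample size, the number of parameters, the dimension and the strength of the state dependence.

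## 1 Introduction

Models of interacting particles, reacting species and discretized fields are often stochastic differential equations (SDEs)

$$dx_t=f(x_t)\,dt+\sigma(x_t)\,dw_t,\qquad x_t,w_t\in\mathbb R^D. \tag{1}$$

When $f$ is learned from trajectories, the noise plays two roles. It corrupts the observed velocities, and it supplies the variation in the state from which $f$ is inferred. If some directions are strongly forced and others are almost unforced, the data are both noisy and confined to a thin set. A learned drift can fit well on that set and still respond wrongly to a small displacement from it.

Guo, Cialenco and Zhong (2024) propose to recover $\Sigma=\sigma\sigma^\top$ from the quadratic variation and to fit the drift with a loss weighted by $\Sigma^{-1}$. They prove asymptotic normality with covariance $B^{-1}$, where $B$ is the Fisher matrix. Their experiments suggest that the accuracy is insensitive to the noise and survives in high dimension. Their theorem does not explain this, because it gives no quantitative lower bound on $B$.

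We prove such a bound. If $g$ is a gradient field, for example the difference between a candidate drift and the true one, then

$$\frac1D\big\langle\|\nabla g\|_1\big\rangle\le\frac{10\sqrt\Gamma}{D}\,\big\langle|\sigma^{-1}g|^2\big\rangle^{1/2}+\text{a curvature term}.$$

Here $\langle\cdot\rangle$ averages along the dynamics and $\|\cdot\|_1$ is the nuclear norm. The curvature term vanishes for linear $g$. For a stationary system, $\Gamma$ is determined by the rate at which $f$ contracts volume, the Lipschitz constant of $\sigma$ and the dimension. The small eigenvalues of $\sigma$ do not appear, although the left side measures derivatives in all directions, including those that the data barely explore.

The idea is simplest for constant $\sigma$ and a stationary density $p$. Integration by parts gives

$$\langle\operatorname{div}V\rangle=-\langle\sigma^{-1}V\cdot\sigma\nabla\log p\rangle,\qquad \langle|\sigma\nabla\log p|^2\rangle=-2\langle\operatorname{div}f\rangle.$$

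The choice $V=g$ controls the mean trace of $\nabla g$. To see the other components one would take $V=Kg$, but $\sigma^{-1}K\sigma$ can be arbitrarily large. We keep only the half of $K$ that maps quieter directions to noisier ones. This half stays bounded after conjugation by $\sigma$, and it loses nothing when paired with a symmetric Jacobian. For state-dependent noise the splitting can rotate arbitrarily fast with $x$. The main technical step shows that this costs only the Lipschitz constant of $\sigma$.

Section 2 gives the model, Section 3 the estimators and theorems, and Section 4 the examples. Section 5 discusses limitations. Proofs are in the appendices.

### 1.1 Related Works

Finite-sample system identification is usually stated in terms of an excitation constant (Simchowitz et al., 2018). For linear systems, Zhou and Tu (2026) obtain the sharp squared error of unconstrained least squares. It is proportional to the trace of the noise covariance times the trace of the inverse state covariance, and so is unbounded over noise covariances. Tsiamis and Pappas (2021) show that under-excited linear systems can require exponentially many samples. Vu, Lokhov and Vuffray (2025) use symmetry of a linear system for a different purpose, namely to shorten the required trajectory.

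For nonlinear models, Oga and Koike (2024) bound the prediction error of neural drift estimators. Shekhtman et al. (2025) bound the parameter error in the Fisher-weighted norm. Lu, Maggioni and Tang (2022) recover interaction kernels under a coercivity condition, and Guo, Cialenco and Zhong (2026) treat reaction–diffusion equations under conditions on the information matrix. In each case, recovery of the model needs a lower bound on the information. To our knowledge, no such bound was known to hold uniformly over Lipschitz state-dependent noise.

Several ingredients have precedents. The trace argument above is the Cramér–Rao inequality, and related bounds appear as fluctuation–response inequalities (Dechant and Sasa, 2020). A linear relative is the signal-to-noise limit for stabilization of Braslavsky, Middleton and Freudenberg (2007). The first claim of Lemma 1 is the inequality of Corach, Porta and Recht (1990), and its proof uses the method of double operator integrals (Birman and Solomyak, 2003). Lemma 2 is an energy estimate of the type used by Le Bris and Lions (2008). The statistical arguments follow Zhang (2006) and the median-of-means method (Lugosi and Mendelson, 2020; Lecué and Lerasle, 2020).

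## 2 Model Equation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms, and $\nabla g$ for the Jacobian of $g$. For a solution of (1) on $[0,T]$, set

$$\langle F\rangle=\frac1T\,\mathbb E\int_0^TF(x_t)\,dt.$$

The following assumptions hold throughout.

**(A1)** The drift is locally Lipschitz and the solution does not explode. Moreover, $-\operatorname{div}f\le\gamma$ almost everywhere, for a locally Lipschitz function $\gamma\ge0$ with $\langle\gamma\rangle<\infty$.

**(A2)** Each $\sigma(x)$ is symmetric positive definite, $\|\sigma(x)-\sigma(y)\|_F\le L|x-y|$, and $\bar s^2:=\langle\|\sigma\|^2\rangle<\infty$. The matrix $\sigma$ is block diagonal with blocks of size at most $d$, and each block depends only on its own coordinates.

**(A3)** The initial state has a density $p_0$ with finite differential entropy $\operatorname{Ent}(x_0)$, and $\mathbb E|x_T|^2<\infty$.

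The block structure is no restriction, since $d=D$ is allowed. It only improves the bounds when $d$ is small. Define

$$\Gamma=\langle\gamma\rangle+dDL^2+\frac{\big(\operatorname{Ent}(x_T)-\operatorname{Ent}(x_0)\big)_+}{T}. \tag{2}$$

The last term vanishes for a stationary system. In general $\operatorname{Ent}(x_T)\le\frac D2\log(2\pi e\,\mathbb E|x_T|^2/D)$, so it is bounded without any lower bound on $\sigma$. If $f$ and $\sigma$ are $C_1$-Lipschitz and the system is stationary, then

$$\frac{\Gamma}{D^2}\le\frac{C_1+dC_1^2}{D}.$$

This is bounded independently of the dimension, and tends to zero when $d\ll D$.

## 3 Learning Framework

We observe $M\ge1$ independent trajectories $(x^m_t)_{t\le T}$ of (1).

### 3.1 Estimation of the Diffusion Term

The quadratic variation of $x^m$ has time derivative $\Sigma(x^m_t)$. The covariance is therefore known along the observed paths, and the estimators below need it nowhere else. They use no model for $\sigma$ and no knowledge of $\Gamma$.

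### 3.2 Estimation of the Drift Term

The noise-aware loss, normalized by the total observation time, is

$$\mathcal E(\tilde f)=\frac1{2MT}\sum_{m=1}^M\int_0^T\Big(\tilde f\cdot\Sigma^{-1}\tilde f\,dt-2\tilde f\cdot\Sigma^{-1}dx_t^m\Big),$$

with all functions evaluated at $x^m_t$. The *plain estimator* minimizes $\mathcal E$ over a class $\mathcal H$.

For the median version, split the data into $\nu$ batches of $m_0=\lfloor M/\nu\rfloor$ trajectories, and let $\mathcal E_j$ be the loss on batch $j$. Call $\check f\in\mathcal H$ a *median minimizer* if, for every $\tilde f\in\mathcal H$,

$$\mathcal E_j(\check f)\le\mathcal E_j(\tilde f)+\frac3{m_0T}\quad\text{for more than half of the batches.}$$

### 3.3 Performance Measures

For a drift error $g=\tilde f-f$, put

$$I(g)=\langle|\sigma^{-1}g|^2\rangle,\qquad J(g)=\frac1D\langle\|\nabla g\|_1\rangle.$$

The expected excess loss is $I(g)/2$. The quantity $J(g)$ is the mean singular value of the Jacobian error. For $g(x)=Ax$ it equals $\|A\|_1/D$, a parameter error that does not depend on the law of the data. We write $\hat J$ for the same average taken over the observed paths.

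Call $g$ an *$(R,b)$-gradient* if $\nabla g$ is symmetric and

$$\|\nabla g(x)-\nabla g(y)\|\le\min\{R|x-y|,\,b\}\quad\text{for all }x,y.$$

We allow $b=\infty$. A symmetric linear field has $R=b=0$. This condition is imposed only on differences $\tilde f-f$, so the true drift may have an arbitrary known non-gradient part.

### 3.4 Convergence Theorems

**Theorem 1 (the loss controls the Jacobian).** *Let $\nabla g$ be $R$-Lipschitz in operator norm, and let $I(g)<\infty$.*

*(i) If $\nabla g$ is symmetric, then*

$$J(g)\le\frac{10}D\sqrt{\Gamma\,I(g)}+2\sqrt{\bar sR}\;I(g)^{1/4}.$$

*(ii) Without symmetry, if $\|\nabla g\|\le R_0$ and $\mathcal N$ is the set of nilpotent matrices, then*

$$\frac1D\big\langle\operatorname{dist}_F(\nabla g,\mathcal N)^2\big\rangle\le\Big(\frac{10R_0\sqrt\Gamma}D+\bar sR\Big)\sqrt{I(g)}.$$

Part (i) is an inequality of Landau–Kolmogorov type along the diffusion. The exponent $1/4$ cannot be increased. To see this, take a stationary scalar Ornstein–Uhlenbeck process with $\sigma=1$ and $g(x)=\eta^2\sin(x/\eta)$. Then $R=1$, $I(g)\le\eta^4$ and $J(g)\sim2\eta/\pi$ as $\eta\to0$.

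For features $\psi_1,\dots,\psi_n$, the Fisher matrix is given by $\alpha^\top B\alpha=T\,I(\sum_j\alpha_j\psi_j)$. If $\psi_j(x)=A_jx$ with $A_j$ symmetric, Theorem 1 gives

$$\alpha^\top B\alpha\ge\frac{T}{100\,\Gamma}\Big\|\sum_j\alpha_jA_j\Big\|_1^2.$$

To state the finite-sample results, set

$$\Phi(q)=\frac{10}D\sqrt{(\Gamma+q)\,q}+2\sqrt{\bar sR}\;q^{1/4}.$$

**Theorem 2 (any class, any number of trajectories).** *Let $\mathcal H$ have at most $e^\kappa$ elements. Suppose that $\tilde f-f$ is an $(R,b)$-gradient with $I(\tilde f-f)<\infty$ for each $\tilde f\in\mathcal H$. Let $\hat f\in\mathcal H$ be any estimator with $\mathbb E[\mathcal E(\hat f)-\mathcal E(f)]\le\xi$, where $\xi\ge0$. Then, with $q=4\xi+8\kappa/(MT)$,*

$$\mathbb E\,\hat J(\hat f-f)\le\Phi(q),\qquad\mathbb E\,J(\hat f-f)\le2\Phi(q)+\frac{2b\kappa}M.$$

This covers gradients of smooth neural potentials with finitely many possible weights, trained by any optimizer. For the plain estimator one may take $\xi=\frac12\min_{\mathcal H}I(\tilde f-f)$.

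A *linear class* is a set

$$\mathcal H=\Big\{f_0+\sum_{j=1}^n\alpha_j\psi_j:\ \alpha\in\Theta\Big\},\qquad\Theta\subset\mathbb R^n,$$

such that $f\in\mathcal H$ and every $\tilde f-f$ is an $(R,b)$-gradient. Both $f_0$ and the features may be nonlinear.

**Corollary 1 (the plain estimator).** *Let $\mathcal H$ be a linear class with $\Theta$ a compact subset of the unit ball and $\operatorname{tr}B<\infty$. Put $\kappa=n\log(3+3M\operatorname{tr}B)$. For every $M\ge1$, the plain estimator satisfies*

$$\mathbb E\,J(\hat f-f)\le4\Phi\Big(\frac{20\kappa}{MT}\Big)+\frac{2b\kappa}M.$$

The small eigenvalues of $\sigma$ enter only through the logarithm in $\kappa$. The median version removes this dependence too.

**Theorem 3 (noise-uniform identification).** *There is an absolute constant $C$ with the following property. Let $\mathcal H$ be a linear class, $\delta\in(0,1)$, $\kappa=n+\log(1/\delta)$ and $M\ge\nu=\lceil C\kappa\rceil$. With probability at least $1-\delta$, median minimizers exist and all of them satisfy*

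$$J(\check f-f)\le6\,\Phi\Big(\frac{36}{m_0T}\Big)+\frac{80b}{m_0}\ \lesssim\ \Phi\Big(\frac\kappa{MT}\Big)+\frac{b\kappa}M.$$

Here $\lesssim$ hides an absolute constant. For symmetric linear features and $\Gamma T\ge1$, the bound becomes

$$J(\check f-f)\lesssim\frac1D\sqrt{\frac{\Gamma\,(n+\log(1/\delta))}{MT}}.$$

This rate is optimal, including the term $dDL^2$ in $\Gamma$.

**Theorem 4 (lower bound).** *Let $a>0$ and $L\ge0$, and let $nd$ divide $D$. Put $\Gamma_*=2D(a+dL^2)$ and assume $MT\ge n\Gamma_*/(6a^2D^2)$. There are a diffusion coefficient satisfying (A2), an initial law and an $n$-parameter family of symmetric linear drifts, all with $\Gamma\le\Gamma_*$, such that every estimator $\hat f(x)=\hat Ax$ satisfies*

$$\max_f\ \mathbb P_f\Big(J(\hat f-f)\ge\frac1{40D}\sqrt{\frac{n\Gamma_*}{MT}}\Big)\ge\frac18.$$

The proofs are in Appendix A.

## 4 Examples

### 4.1 Example: Benchmark Model

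Let $D=2$, $\sigma=\operatorname{diag}(1,\varepsilon)$ and $f_\alpha(x)=-x+\alpha Ax$. Take true value $\alpha=0$ and the stationary law $N(0,\Sigma/2)$, so that $\Gamma=2$.

*The weighting matters.* Let $A=\operatorname{diag}(\varepsilon,1)$. As $M\to\infty$, the variance of the limit law of $\sqrt{MT}\,\hat\alpha$ is

$$\frac1{I(Ax)}=\frac2{1+\varepsilon^2}\quad\text{(noise-aware)},\qquad\frac{\langle|\sigma Ax|^2\rangle}{\langle|Ax|^2\rangle^2}=\frac{1+\varepsilon^2}{2\varepsilon^2}\quad\text{(unweighted)}.$$

Unweighted least squares therefore has no noise-uniform guarantee.

*Symmetry cannot simply be dropped.* Let $Ax=(x_2,0)$. Then $J(Ax)=1/2$, while the data laws for $\alpha=0$ and $\alpha=1$ have Kullback–Leibler divergence $MT\varepsilon^2/4$. No method distinguishes them as $\varepsilon\to0$. This $A$ is nilpotent, as Theorem 1(ii) requires.

### 4.2 Example: Interacting Particle Systems

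Consider $N$ particles in $\mathbb R^d$, $d\ge2$, with

$$dx_i=\frac1N\sum_{j\ne i}\phi(|x_j-x_i|)(x_j-x_i)\,dt+\sigma^{\mathrm x}(x_i)\,dw_i,$$

where $\sigma^{\mathrm x}$ is Lipschitz and positive definite. Suppose the maps $z\mapsto\phi(|z|)z$ have uniformly bounded, uniformly Lipschitz Jacobians over the class. The drift $f_\phi$ is a gradient, and $R$, $b$ and the first two terms of $\Gamma/D$ are bounded independently of $N$.

Write $r_{ij}=|x_j-x_i|$. For $i\ne j$, the $(i,j)$ block of $\nabla f_\phi$ has the eigenvalue $\phi(r_{ij})/N$. Since $\|\cdot\|_1\ge\|\cdot\|_F$, Cauchy–Schwarz gives

$$\frac1{N^2}\sum_{i\ne j}\big\langle|\hat\phi-\phi|(r_{ij})\big\rangle\le D\,J(f_{\hat\phi}-f_\phi).$$

The theorems thus control the kernel error without the factor $r_{ij}$ that multiplies $\phi$ in the drift. The bound remains informative when the particles cluster at an arbitrarily small scale.

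### 4.3 Example: SPDE Estimation

On the $r$-dimensional torus, let $P_N$ project onto the frequencies $0<|k|_\infty\le N$, so that $D=(2N+1)^r-1$. Consider the Galerkin heat equation with drift $P_N(\theta\Delta U)$, a spatially varying diffusivity $\theta$ and a known nonlinearity. In the variable $x=(-\Delta)^{1/2}U$ it has the form (1), with

$$f(x)=A_\theta x+f_0(x),\qquad A_\theta=-(-\Delta)^{1/2}P_N\,\theta\,(-\Delta)^{1/2}=A_\theta^\top.$$

**Corollary 2.** *Let $0<\theta\le C_0$ belong to an $n$-dimensional space of trigonometric polynomials of degree at most $N/(4r)$ in each variable. Suppose that $-\operatorname{div}f_0$ and the last two terms of (2) are at most $C_0N^{r+2}$. In the setting of Theorem 3, if $\kappa\le MTN^{r+2}$, then with probability at least $1-\delta$,*

$$\|\check\theta-\theta\|_{L^1}\le C(r,C_0)\sqrt{\frac{\kappa}{MT\,N^{r+2}}}.$$

*In the setting of Corollary 1, and with its $\kappa$, the same bound holds in expectation for the plain estimator.*

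For constant $\theta$ and white noise, $N^{-(r+2)/2}$ is the classical rate of Huebner and Rozovskii (1995). Most of the spectral theory assumes that the drift and the noise share eigenfunctions (Cialenco, 2018). Here the condition on $dDL^2$ allows every constant positive definite covariance. When $r\le2$, it also allows every state-dependent $\sigma$ whose Lipschitz constant is bounded in $N$. The proof is in Appendix B.

## 5 Conclusion

The noise-aware loss recovers the Jacobian of a gradient force at a rate set by volume contraction, entropy growth and the regularity of the coefficients. Ellipticity plays no quantitative role, and in general the rate cannot be improved.

The results assume exact continuous observation and an initial density. With discrete sampling, the required time step may depend on the conditioning of the noise. Corollary 2 concerns the Galerkin system and does not treat the error from unresolved modes. We do not know whether the logarithm in Corollary 1 can be removed for a single trajectory.

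## References

- H. Araki and S. Yamagami. An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.* 81, 1981.
- M. Birman and M. Solomyak. Double operator integrals in a Hilbert space. *Integral Equations Operator Theory* 47, 2003.
- J. Braslavsky, R. Middleton and J. Freudenberg. Feedback stabilization over signal-to-noise ratio constrained channels. *IEEE Trans. Automat. Control* 52, 2007.
- I. Cialenco. Statistical inference for SPDEs: an overview. *Stat. Inference Stoch. Process.* 21, 2018.
- G. Corach, H. Porta and L. Recht. An operator inequality. *Linear Algebra Appl.* 142, 1990.
- A. Dechant and S. Sasa. Fluctuation–response inequality out of equilibrium. *PNAS* 117, 2020.
- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18, 1995.
- Z. Guo, I. Cialenco and M. Zhong. Noise-aware system identification for high-dimensional stochastic dynamics. arXiv:2411.00002, 2024.
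- Z. Guo, I. Cialenco and M. Zhong. Identification of diffusion and reaction functions from stochastic diffusion-reaction PDEs. arXiv:2612.29595, 2026.
- M. Huebner and B. Rozovskii. On asymptotic properties of maximum likelihood estimators for parabolic stochastic PDE's. *Probab. Theory Related Fields* 103, 1995.
- O. Ladyzhenskaya, V. Solonnikov and N. Ural'tseva. *Linear and Quasi-linear Equations of Parabolic Type.* AMS, 1968.
- C. Le Bris and P.-L. Lions. Existence and uniqueness of solutions to Fokker–Planck type equations with irregular coefficients. *Comm. PDE* 33, 2008.
- G. Lecué and M. Lerasle. Robust machine learning by median-of-means: theory and practice. *Ann. Statist.* 48, 2020.
- F. Lu, M. Maggioni and S. Tang. Learning interaction kernels in stochastic systems of interacting particles from multiple trajectories. *Found. Comput. Math.* 22, 2022.
- G. Lugosi and S. Mendelson. Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc.* 22, 2020.
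- A. Oga and Y. Koike. Drift estimation for a multi-dimensional diffusion process using deep neural networks. *Stochastic Process. Appl.* 170, 2024.
- E. Shekhtman, Y. Zhou, I. Ziemann, N. Matni and S. Tu. Nearly instance-optimal parameter recovery from many trajectories via Hellinger localization. arXiv:2510.06434, 2025.
- M. Simchowitz, H. Mania, S. Tu, M. Jordan and B. Recht. Learning without mixing. *COLT*, 2018.
- A. Tsiamis and G. Pappas. Linear systems can be hard to learn. arXiv:2104.01120, 2021.
- A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.
- R. Vershynin. *High-Dimensional Probability.* Cambridge, 2018.
- M. Vu, A. Lokhov and M. Vuffray. Symmetric linear dynamical systems are learnable from few observations. arXiv:2512.05337, 2025.
- T. Zhang. From ε-entropy to KL-entropy. *Ann. Statist.* 34, 2006.
- Y. Zhou and S. Tu. CLT-optimal parameter error bounds for linear system identification. arXiv:2604.21270, 2026.
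- A. Zygmund. *Trigonometric Series*, Vol. II. Cambridge, 1959.

## Appendix A. Learning Framework

### A.1 Preliminary Lemmas

Put $\Lambda=L\sqrt{dD}\le\sqrt\Gamma$. The matrix $\partial_i\sigma$ has Frobenius norm at most $L$ and is supported on the block containing $i$. Hence

$$\sum_k\Big(\sum_i|(\partial_i\sigma)_{ik}|\Big)^2\le d\sum_i\|\partial_i\sigma\|_F^2\le\Lambda^2. \tag{3}$$

For a matrix $K$, define $K^\sharp$ and $K^\flat$ by

$$\Sigma K^\sharp+K^\sharp\Sigma=2\Sigma K,\qquad K^\flat=\sigma^{-1}K^\sharp\sigma. \tag{4}$$

Both are smooth functions of $(\sigma,K)$. In an orthonormal basis where $\sigma=\operatorname{diag}(s_i)$,

$$K^\sharp_{ij}=\frac{2s_i^2}{s_i^2+s_j^2}K_{ij},\qquad K^\flat_{ij}=\frac{2s_is_j}{s_i^2+s_j^2}K_{ij}.$$

**Lemma 1.** *For every matrix $K$, $\|K^\flat\|\le\|K\|$. Moreover, let $K(x)$ be $\ell$-Lipschitz in operator norm with $\|K(x)\|\le1$. Let $g$ be locally Lipschitz and $u=\sigma^{-1}g$. Then, almost everywhere,*

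$$\big|\operatorname{div}(K^\sharp g)-\operatorname{tr}(K^\sharp\nabla g)\big|\le\big(6\Lambda+D\ell\|\sigma\|\big)|u|.$$

*Proof.* The function $\operatorname{sech}$ is the Fourier transform of the probability density $\frac12\operatorname{sech}(\pi\omega/2)$. Since $2s_is_j/(s_i^2+s_j^2)=\operatorname{sech}\log(s_i/s_j)$, the matrix $K^\flat$ is an average of the unitary conjugates $\sigma^{\mathrm i\omega}K\sigma^{-\mathrm i\omega}$. This proves the first claim.

Fix a point where $\sigma$, $K$ and $g$ are differentiable. Rotate the coordinates within each block so that $\sigma$ is diagonal at this point. This preserves (A2), divergences and norms. The quantity to be bounded is $\sum_{i,j}(\partial_iK^\sharp)_{ij}s_ju_j$.

With a prime denoting any partial derivative, (4) gives

$$\Sigma(K^\sharp)'+(K^\sharp)'\Sigma=\Sigma'(2K-K^\sharp)-K^\sharp\Sigma'+2\Sigma K',\qquad\Sigma'_{ik}=(s_i+s_k)\sigma'_{ik}.$$

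The quantity therefore equals $E_1-E_2+E_3$, where

$$E_1=\sum_{i,k,j}(\partial_i\sigma)_{ik}\,\chi_{ik}(s_j)\,K_{kj}u_j,\qquad\chi_{ik}(t)=\frac{2(s_i+s_k)t^3}{(s_i^2+t^2)(s_k^2+t^2)},$$

$$E_2=\sum_{i,k,j}\frac{2s_i^2s_j(s_k+s_j)}{(s_i^2+s_k^2)(s_i^2+s_j^2)}\,K_{ik}(\partial_i\sigma)_{kj}u_j,\qquad E_3=\sum_is_i\big((\partial_iK)^\flat u\big)_i.$$

By the first claim, $|E_3|\le D\ell\|\sigma\||u|$.

The fraction in $E_2$ is at most $\frac12+2$. Let $u_{[i]}$ be the part of $u$ in the block containing $i$. Each row of $K$ has length at most one, so Cauchy–Schwarz in $(k,j)$ and then in $i$ gives

$$|E_2|\le\tfrac52L\sum_i|u_{[i]}|\le\tfrac52L\sqrt{Dd}\,|u|=\tfrac52\Lambda|u|.$$

For $E_1$ we separate the variable $s_j$. The identity

$$\int_0^\infty\frac{t^2\,dt}{(s_i^2+t^2)(s_k^2+t^2)}=\frac{\pi}{2(s_i+s_k)}$$

gives $\int_{\mathbb R}\chi_{ik}(e^y)\,dy=\pi$. For complex $t$ with $|\arg t|\le\pi/4$ and any $s>0$, we have $|s^2+t^2|\ge(s^2+|t|^2)/\sqrt2$. Thus $y\mapsto\chi_{ik}(e^y)$ is holomorphic on the strip $|\operatorname{Im}y|\le\pi/4$ and bounded there by $2\chi_{ik}(e^{\operatorname{Re}y})$. Shifting the contour in its Fourier transform yields

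$$\chi_{ik}(t)=\int_{\mathbb R}\hat\chi_{ik}(\omega)\,t^{\mathrm i\omega}\,d\omega,\qquad|\hat\chi_{ik}(\omega)|\le e^{-\pi|\omega|/4}.$$

This bound does not depend on $s_i$ or $s_k$. By (3),

$$|E_1|\le\int e^{-\pi|\omega|/4}\sum_k\Big(\sum_i|(\partial_i\sigma)_{ik}|\Big)\big|(K\sigma^{\mathrm i\omega}u)_k\big|\,d\omega\le\frac8\pi\Lambda|u|.$$

Finally, $8/\pi+5/2<6$. ∎

Let $\mathcal L=\frac12\operatorname{tr}(\Sigma\nabla^2)+f\cdot\nabla$ be the generator of (1).

**Lemma 2.** *Let $\psi$ be $C^2$ on a closed ball and vanish on its boundary. For every Lipschitz vector field $v$ on the ball,*

$$\int\psi\,\mathcal L\psi+\int\Big(\operatorname{div}(\sigma v)-2|v|^2-2\Lambda|v|-\frac{\gamma+\Lambda^2}2\Big)\psi^2\le0.$$

*Proof.* A smooth vector field $V$ satisfies

$$\operatorname{div}\big(V\operatorname{div}V-(\nabla V)V\big)=(\operatorname{div}V)^2-\operatorname{tr}\big((\nabla V)^2\big).$$

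Integrating by parts, and using this identity against $\psi^2$, gives

$$\int\psi\,V^\top(\nabla^2\psi)V=-\int(V\cdot\nabla\psi+\psi\operatorname{div}V)^2+\frac12\int\Big((\operatorname{div}V)^2+\operatorname{tr}\big((\nabla V)^2\big)\Big)\psi^2.$$

By mollification this holds for Lipschitz $V$.

Sum over the columns $\sigma_k$ of $\sigma$. Put $\beta=(\operatorname{div}\sigma_k)_k$ and $\zeta=\sigma\nabla\psi+\psi\beta$. By (3), $|\beta|\le\Lambda$. Also $\sum_k\operatorname{tr}((\nabla\sigma_k)^2)\le\sum_i\|\partial_i\sigma\|_F^2\le\Lambda^2$. Since $\int\psi f\cdot\nabla\psi=-\frac12\int\psi^2\operatorname{div}f$, we obtain

$$\int\psi\,\mathcal L\psi\le-\frac12\int|\zeta|^2+\frac12\int(\gamma+\Lambda^2)\psi^2.$$

On the other hand,

$$\int\psi^2\operatorname{div}(\sigma v)=-2\int\psi\,v\cdot(\zeta-\psi\beta)\le\frac12\int|\zeta|^2+\int\big(2|v|^2+2\Lambda|v|\big)\psi^2.$$

Adding the two inequalities proves the lemma. ∎

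**Lemma 3 (exponential inequality).** *The state $x_T$ has a density $p_T$. The variable*

$$S=\frac12\int_0^T\big(\gamma(x_t)+\Lambda^2\big)dt+\frac12\log\frac{p_0(x_0)}{p_T(x_T)}$$

*is integrable, with $\mathbb ES\le\Gamma T/2$ and $\mathbb Ee^{-S}\le1$. Let $K$, $g$, $u$ be as in Lemma 1, with $\nabla g$ locally Lipschitz. For $\lambda>0$, set*

$$c=\lambda\operatorname{tr}(K^\sharp\nabla g)-2\lambda^2|u|^2-\lambda\big(8\Lambda+D\ell\|\sigma\|\big)|u|.$$

*Then*

$$\mathbb E\exp\Big(\int_0^Tc(x_t)\,dt-S\Big)\le1. \tag{5}$$

*Proof.* Put $\tilde c=c-(\gamma+\Lambda^2)/2$, which is locally Lipschitz. Take $v=\lambda K^\flat u$, so that $\sigma v=\lambda K^\sharp g$ and $|v|\le\lambda|u|$. Lemmas 1 and 2 give

$$\int\psi(\mathcal L+\tilde c)\psi\le0$$

for every $\psi$ as in Lemma 2.

Let $0\le\varphi\in C_c^\infty$, and take an open ball containing its support. On this ball $\mathcal L$ is uniformly elliptic with Lipschitz coefficients. The Dirichlet problem $\partial_t\psi=(\mathcal L+\tilde c)\psi$, $\psi(0)=\varphi$, therefore has a solution that is classical up to the boundary (Ladyzhenskaya et al., 1968, Theorem IV.5.2). The preceding inequality gives $\|\psi(T)\|_{L^2}\le\|\varphi\|_{L^2}$.

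Apply the Feynman–Kac formula and let the ball increase to $\mathbb R^D$. Cauchy–Schwarz and monotone convergence give

$$\int\sqrt{p_0(x)}\;\mathbb E_x\Big[e^{\int_0^T\tilde c(x_t)dt}\varphi(x_T)\Big]dx\le\|\varphi\|_{L^2}. \tag{6}$$

The left side is the integral of $\varphi$ against a positive measure. By (6), this measure has a density of $L^2$ norm at most one. It has the same null sets as the law of $x_T$, so $p_T$ exists. It also follows that (6) holds for all nonnegative $\varphi\in L^2$. The choice $\varphi=\sqrt{p_T}$ gives (5).

Taking $g=0$ shows $\mathbb Ee^{-S}\le1$, so $S_-$ is integrable. By (A1) and (A3), so is $S_+$. The bound on $\mathbb ES$ is now the definition (2). ∎

**Choice of $K$ for gradients.** Suppose $\nabla g$ is symmetric and $R$-Lipschitz. For $\eta>0$, take

$$K=\frac2\pi\arctan\frac{\nabla g}\eta=\frac2\pi\int_\eta^\infty\operatorname{Re}\,(\nabla g+\mathrm it)^{-1}dt.$$

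Then $\|K\|\le1$, and the resolvent identity allows $\ell=R/\eta$. Since $K$ is symmetric, $K^\sharp+(K^\sharp)^\top=2K$. Together with $\frac2\pi z\arctan(z/\eta)\ge|z|-\eta$, this gives

$$\operatorname{tr}(K^\sharp\nabla g)=\operatorname{tr}(K\nabla g)\ge\|\nabla g\|_1-D\eta.$$

Hence (5) holds with $c$ replaced by

$$c_g=\lambda\big(\|\nabla g\|_1-D\eta\big)-2\lambda^2|u|^2-\lambda\Big(8\Lambda+\frac{DR\|\sigma\|}\eta\Big)|u|. \tag{7}$$

When $R=0$ we also allow $\eta=0$, taking $K=\operatorname{sign}(\nabla g)$ and reading $R/\eta$ as $0$.

### A.2 Proof of Theorem 1

Write $q=I(g)$. Apply Jensen's inequality to (5) and use $\langle\|\sigma\||u|\rangle\le\bar s\sqrt q$. This gives

$$\langle\operatorname{tr}(K^\sharp\nabla g)\rangle\le2\lambda q+\frac\Gamma{2\lambda}+(8\Lambda+D\ell\bar s)\sqrt q.$$

For both choices of $K$ below the trace is nonnegative, so the expectations are well defined. Optimizing in $\lambda$ yields

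$$\langle\operatorname{tr}(K^\sharp\nabla g)\rangle\le\big(10\sqrt\Gamma+D\ell\bar s\big)\sqrt q. \tag{8}$$

For (i), the arctangent choice gives $J(g)\le10\sqrt{\Gamma q}/D+\eta+\bar sR\sqrt q/\eta$. Optimize in $\eta$.

For (ii), take $K=(\nabla g)^\top/R_0$, so $\ell=R/R_0$. At a given point, order the eigenvalues of $\sigma$ so that $s_1\ge\dots\ge s_D$. In the corresponding basis,

$$R_0\operatorname{tr}(K^\sharp\nabla g)=\sum_{i,j}\frac{2s_i^2}{s_i^2+s_j^2}(\nabla g)_{ji}^2\ge\sum_{i\le j}(\nabla g)_{ji}^2\ge\operatorname{dist}_F(\nabla g,\mathcal N)^2,$$

because the strictly upper triangular part of $\nabla g$ is nilpotent. Now apply (8). ∎

### A.3 Proof of Theorem 2 and Corollary 1

We use the following consequence of Jensen's inequality. If $\mathbb Ee^{X_g}\le1$ for each of at most $e^\kappa$ indices $g$, then every random index $\hat g$ satisfies

$$\mathbb EX_{\hat g}\le\kappa. \tag{9}$$

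For $g=\tilde f-f$ and $u=\sigma^{-1}g$, put

$$Q_g=\sum_m\int_0^T|u(x_t^m)|^2dt,\qquad Z_g=\sum_m\int_0^Tu(x_t^m)\cdot dw_t^m.$$

Substituting (1) into the loss, and using the exponential supermartingale, gives

$$MT\big(\mathcal E(\tilde f)-\mathcal E(f)\big)=\tfrac12Q_g-Z_g,\qquad\mathbb Ee^{tZ_g-t^2Q_g/2}\le1\quad(t\in\mathbb R). \tag{10}$$

*Proof of Theorem 2.* Let $\hat g=\hat f-f$. Taking $t=1/2$ in (10) and applying (9) gives $\mathbb E[Z_{\hat g}-Q_{\hat g}/4]\le2\kappa$. Hence

$$\mathbb EQ_{\hat g}\le4MT\xi+8\kappa=MTq.$$

By independence and (5), we may also apply (9) to $X_g=\sum_m\big(\int_0^Tc_g(x_t^m)dt-S^m\big)$. Dividing by $\lambda MT$ and using Cauchy–Schwarz gives

$$D\,\mathbb E\hat J(\hat g)\le D\eta+2\lambda q+\Big(8\Lambda+\frac{DR\bar s}\eta\Big)\sqrt q+\frac1\lambda\Big(\frac\Gamma2+\frac\kappa{MT}\Big).$$

Since $\kappa/(MT)\le q/2$, optimizing in $\lambda$ and $\eta$ proves the first bound.

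If $b=0$ then $J=\hat J$, so assume $0<b<\infty$. The contribution $Y_m$ of trajectory $m$ to the average $\hat J(g)$ has mean $J(g)$. It lies in a fixed interval $[y_g,y_g+b]$ with $y_g\ge0$. The inequality $e^{-y}\le1-y/2$ on $[0,1]$ shows that (9) applies to

$$X_g=\frac Mb\Big(\frac{J(g)-y_g}2-\big(\hat J(g)-y_g\big)\Big).$$

Therefore $\mathbb EJ(\hat g)\le2\,\mathbb E\hat J(\hat g)+2b\kappa/M$. ∎

*Proof of Corollary 1.* Let $\alpha_*$ be the true parameter and $h=\alpha-\alpha_*$. By (10), the excess loss has the form $\frac12h^\top Gh-h\cdot z$ with $G\succeq0$. With $\beta_0=\operatorname{tr}B/T$, we have $\mathbb E\operatorname{tr}G=\beta_0$ and $\mathbb E|z|^2=\beta_0/(MT)$. On the unit ball, the loss has Lipschitz constant at most $2\operatorname{tr}G+|z|$.

Let $\varepsilon=(1+MT\beta_0)^{-1}$. Choose an $\varepsilon$-net of $\Theta$ with at most $(3/\varepsilon)^n=e^\kappa$ points, and round $\hat f$ to a nearest net element $\bar f$. Since $\mathcal E(\hat f)\le\mathcal E(f)$,

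$$\mathbb E[\mathcal E(\bar f)-\mathcal E(f)]\le\varepsilon\Big(2\beta_0+\sqrt{\beta_0/(MT)}\Big)\le\frac3{MT}.$$

With $q=20\kappa/(MT)$, Theorem 2 gives $\mathbb EJ(\bar f-f)\le2\Phi(q)+2b\kappa/M$.

The field $\hat f-\bar f$ is a $(2R,2b)$-gradient with $I(\hat f-\bar f)\le\beta_0\varepsilon^2\le q$. By Theorem 1, $J(\hat f-\bar f)\le\sqrt2\,\Phi(q)$. The triangle inequality completes the proof. ∎

### A.4 Proof of Theorem 3

Put $\tau=m_0T$, $q=36/\tau$ and $r_0=6\Phi(q)+80b/m_0$. Fix $g=\tilde f-f$ and one batch. All sums and averages in the first step refer to this batch. By (10),

$$W_g:=\tau\big(\mathcal E_j(\tilde f)-\mathcal E_j(f)\big)=\tfrac12Q_g-Z_g.$$

*Step 1: one candidate.* We show that

$$\mathbb P(W_g\ge-3)\ge\tfrac34\ \text{ always},\qquad\mathbb P(W_g>3)\ge\tfrac34\ \text{ if }J(g)>r_0. \tag{11}$$

The first claim follows from $\mathbb Ee^{-W_g}\le1$.

For the second, take $\lambda=\sqrt{(\Gamma+q)/q}$ and $\eta=\sqrt{\bar sR}\,q^{1/4}$ in (7). Each of the following events has probability at least $0.95$.

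1. $\sum_m\big(\int_0^Tc_g(x^m_t)\,dt-S^m\big)\le3$. This follows from (5), since $e^{-3}<0.05$.
2. $\sum_mS^m\le10\Gamma\tau+20$. Indeed, $\mathbb Ee^{-\sum S^m}\le1$ implies $\mathbb E(\sum S^m)_+\le\Gamma\tau/2+1$, and Markov's inequality applies.
3. $\sum_m\int_0^T\|\sigma(x^m_t)\|^2dt\le20\tau\bar s^2$, by Markov's inequality.
4. $Z_g/2-Q_g/8\le3$, by (10).
5. $\hat J(g)\ge J(g)/2$. This follows from Chebyshev's inequality, because $\operatorname{Var}Y_m\le bJ(g)$ and $J(g)>80b/m_0$.

Suppose all five events hold and $W_g\le3$. Event 4 then gives $Q_g\le36=\tau q$. Events 1–3 give

$$D\hat J(g)\le D\eta+2\lambda q+\Big(8\Lambda+\frac{\sqrt{20}\,DR\bar s}\eta\Big)\sqrt q+\frac{10(\Gamma+q)}\lambda\le3D\,\Phi(q).$$

By event 5, $J(g)\le6\Phi(q)$, a contradiction. This proves (11).

*Step 2: all candidates.* As in Corollary 1, $W_g=\frac12h^\top Gh-h\cdot z$, where $h\in\mathbb R^n$ and the pairs $(G,z)$ are i.i.d. over batches. The events in (11) are defined by one polynomial inequality of bounded degree with $n$ parameters. They therefore form classes of VC dimension $O(n)$ (Goldberg and Jerrum, 1995).

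Apply the VC uniform law of large numbers (Vershynin, 2018, Theorem 8.3.23) and the bounded differences inequality. With probability at least $1-\delta$, the frequencies of all these events over the $\nu$ batches are within $O(\sqrt{\kappa/\nu})$ of their probabilities. No bound on $G$ is needed here. For $C$ large enough, the deviation is less than $1/4$.

On this event, the first half of (11) shows that $f$ is a median minimizer. The second half shows that any $\tilde f$ with $J(\tilde f-f)>r_0$ fails the defining comparison against $f$. ∎

### A.5 Proof of Theorem 4

Split the coordinates into $n$ equal groups, and each group into blocks of size $d$. On a block $y\in\mathbb R^d$ of group $j$, take

$$dy=-\theta_jy\,dt+\big(\mathrm{Id}+\tfrac12L^2yy^\top\big)^{1/2}dw,\qquad\theta_j\in\{a,a+\epsilon\},\qquad\epsilon^2=\frac{n\Gamma_*}{6MTD^2}\le a^2.$$

Let $x_0\sim N(0,a^{-1}\mathrm{Id})$.

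The diffusion block is $|X|=(X^\top X)^{1/2}$, where $X$ consists of $\mathrm{Id}$ with the row $Ly^\top/\sqrt2$ appended. The inequality $\big\||X|-|X'|\big\|_F\le\sqrt2\|X-X'\|_F$ of Araki and Yamagami (1981) gives the Lipschitz bound in (A2).

The second moment $\mu(t)=\mathbb E|y_t|^2$ satisfies

$$\mu'\le-2a\mu+d+\tfrac12L^2\mu,\qquad\mu(0)=d/a.$$

Hence $\mu(t)\le(d/a)e^{L^2t/2}$, and so $\operatorname{Ent}(x_T)-\operatorname{Ent}(x_0)\le DL^2T/4$. With $\gamma=2aD$, this gives $\Gamma\le\Gamma_*$.

On each block,

$$|\sigma^{-1}y|^2=\frac{|y|^2}{1+L^2|y|^2/2}\le\min\{|y|^2,\,2/L^2\}.$$

If $L^2\le2a$, then $\mu\le d/a$. If $L^2>2a$, then $2/L^2\le d/a$. In both cases,

$$\mathbb E|\sigma^{-1}y_t|^2\le\min\Big\{\frac da,\frac2{L^2}\Big\}\le\frac{3d}{a+dL^2}.$$

By Girsanov's theorem, two parameters that differ in one coordinate give data laws with Kullback–Leibler divergence at most

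$$\frac{MT\epsilon^2}2\cdot\frac D{nd}\cdot\frac{3d}{a+dL^2}=\frac12.$$

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) shows that every estimator of $\theta$ makes at least $n/4$ errors in expectation, for some $\theta$. It then makes at least $n/8$ errors with probability at least $1/8$.

Given $\hat A$, estimate $\theta_j$ by rounding the average diagonal entry of $-\hat A$ over group $j$ to the nearer admissible value. The nuclear norm dominates the sum of the absolute diagonal entries. Each error therefore contributes at least $\epsilon/(2n)$ to $J(\hat f-f)$, and $n/8$ errors force $J(\hat f-f)\ge\epsilon/16$. Since $16\sqrt6<40$, the theorem follows. ∎

## Appendix B. Examples

*Proof of Corollary 2.* Give the torus $(\mathbb R/2\pi\mathbb Z)^r$ its normalized measure. Since

$$-\operatorname{tr}A_\theta=\Big(\int\theta\Big)\sum_{0<|k|_\infty\le N}|k|^2,$$

we have $\Gamma\le C(r,C_0)N^{r+2}$. Also $R=b=0$. By Theorem 3 and Corollary 1, it suffices to prove

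$$\|A_h\|_1\ge2^{-r-3}N^{r+2}\|h\|_{L^1} \tag{12}$$

for real trigonometric polynomials $h$ of degree at most $N/(4r)$ in each variable.

Let $l=\lceil N/2\rceil$ and $\Omega=\{N-l+1,\dots,N\}^r$. Consider the Hermitian matrix $H=(\hat h(k-k'))_{k,k'\in\Omega}$. The compression of the complexified operator $A_h$ to the frequencies in $\Omega$ has entries $-|k|H_{kk'}|k'|$. Since $|k|\ge N/2$ on $\Omega$,

$$\|A_h\|_1\ge\frac{N^2}4\|H\|_1.$$

The unit vectors $e_y=l^{-r/2}(e^{-\mathrm ik\cdot y})_{k\in\Omega}$ satisfy $l^r\int e_ye_y^*\,dy=\mathrm{Id}$. Moreover $e_y^*He_y=(F_l*h)(y)$, where $F_l$ is the product Fejér kernel. Therefore

$$\|H\|_1=l^r\int e_y^*|H|e_y\,dy\ge l^r\|F_l*h\|_{L^1}.$$

By Bernstein's inequality for the conjugate derivative, the Fourier multiplier $|k_i|$ has $L^1$ operator norm at most $N/(4r)$ on these polynomials (Zygmund, 1959, Chapter X, §3). The kernel $F_l$ acts on them by the multiplier $\prod_i(1-|k_i|/l)$, and each factor is an $L^1$ contraction. Telescoping over the $r$ factors gives

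$$\|h-F_l*h\|_{L^1}\le r\cdot\frac N{4rl}\|h\|_{L^1}\le\frac12\|h\|_{L^1}.$$

The last three displays prove (12). ∎
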